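\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Distributed pursuit of a changing gambler with alarms of finite speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An unknown changing gambler, who cannot see his pursuers, jumps arbitrarily among the vertices of a connected $n$-vertex graph. Each of his visits sets off an alarm that spreads through the graph at $s \geq 1$ edges per turn, and each of $k \leq n$ cops acts on the alarms that have reached her. We prove that on every connected graph the optimal expected capture time is within absolute constant factors of
\[
\frac{1}{k}\Big(n+\frac{1}{s}\sum_{r=1}^{\lceil n/k\rceil}\gamma_r\Big),
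\]
where $\gamma_r$ is the least number of balls of radius $r$ that cover the graph. In particular:
\begin{itemize}
\item the worst case over connected graphs is $\Theta\big(\frac nk(1+\frac1s\log\frac nk)\big)$;
\item alarms of bounded speed improve the worst case by at most a constant factor over having no information at all;
\item time $O(n/k)$ is achievable on all connected graphs if and only if $s=\Omega(\log(n/k))$.
\end{itemize}
\end{abstract}

\section{Introduction}

Komarov and Winkler \cite{KW} introduced the gambler as a model of hostile packets arriving at the ports of a network. He draws his position on each turn from a fixed distribution, while a cop moves along edges. Geneson \cite{G} showed that $k$ cops catch him in expected time $\Theta(n/k)$, whether or not they know the distribution. The same holds if the distribution changes every turn according to a schedule that the cops know. That paper left open the unknown changing gambler, whose schedule is secret.

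Since point masses are allowed, this last adversary can follow any sequence of vertices. He is the unrestricted rabbit of Adler, R\"acke, Sivadasan, Sohler and V\"ocking \cite{A}, who proved that one cop needs expected time $\Theta(n\log n)$ to catch him on a cycle. Babichenko, Peres, Peretz, Sousi and Winkler \cite{B} connected this logarithm to the area of Kakeya sets.

In these results the cops learn nothing during the pursuit. An anti-incursion program, however, could read the log of each port that it visits, and the ports could relay their logs to their neighbors. Can a distributed algorithm use such information to recover the time $O(n/k)$ against an arbitrary adversary? We answer this question using the following game.

Let $G=(V,E)$ be a connected graph with $n$ vertices and distance $d$, and let $s\geq1$ and $1\leq k\leq n$ be integers. The gambler does not see the cops, so his strategy is a random sequence of vertices $g_1,g_2,\ldots$ that is independent of their coins. The cops know $G$, choose their initial positions and may share coins. On turn $t$ each cop moves along at most one edge, and the gambler is caught if some cop is then at $g_t$. A cop who begins turn $t$ at $u$ \emph{hears the alarm} $(t',g_{t'})$ if
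\[
t'<t \quad\text{and}\quad d(u,g_{t'})\leq s(t-t').
\]
Her move may depend on the coins and on every alarm that she has heard. Thus she knows everything that messages of speed $s$ could have told her. Reading port logs is already covered by $s=1$.

Let $T_{k,s}(G)$ be the infimum of the expected capture times that the cops can guarantee. Let $\gamma_r$ be the least size of a set that is within distance $r$ of every vertex, and put $\Gamma=\sum_{r=1}^{\lceil n/k\rceil}\gamma_r$.

\begin{thm}\label{main}
For every connected $n$-vertex graph $G$ and all integers $1\leq k\leq n$ and $s\geq1$,
\[
T_{k,s}(G)=\Theta\Big(\frac{n+\Gamma/s}{k}\Big),
\]
where the implied constants are absolute.
\end{thm}

The lower bound is the harder half. On cycles it extends the $\Omega(n\log n)$ bound of \cite{A,B} from blind cops to cops who hear alarms of any fixed speed. As in those papers, we show that one meeting with the gambler tends to be followed by others. Their calculation of the expected number of meetings requires the cop's path to be independent of the gambler's, which fails here. We construct a gambler against whom this expectation is almost the same whatever the cop does with her information.

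The closest work on the speed of information concerns packet forwarding. Dobrev, Lafond, Narayanan and Opatrny \cite{D} and Patt-Shamir and Rosenbaum \cite{PR1} showed that local forwarding on a path needs buffers of size $\Theta(\log n)$. For nodes that see to distance $s$, the answer is $\Theta(\lceil(\log n)/s\rceil)$ \cite{PR2}. Our pursuit algorithm uses the protocol of \cite{D,PR1} as a subroutine. The lower bounds in these papers produce one overloaded buffer at one moment, whereas a gambler has to be safe over the whole game. Other kinds of partial information have also been studied. The cops in \cite{GQST} observe a gambler with a fixed distribution, and the pursuer in \cite{KCCP} reads sensors left on the roads that an evader travels.

In Section \ref{nets}, we relate the numbers $\gamma_r$ to nets. In Section \ref{upper}, we give the pursuit algorithm. In Section \ref{line}, we construct the gambler on a line of nearly equal weights, and in Section \ref{lower}, we use him at many scales to prove the lower bound on every graph. The last section treats the worst case and the game without alarms. We write $\log$ for the logarithm to base $2$.

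\section{Choosing nets}\label{nets}

For an integer $R\geq1$, an \emph{$R$-net} is a maximal set of vertices with pairwise distances at least $R$. Every vertex is within distance $R-1$ of such a set.

\begin{lem}\label{net}
Let $Z$ be an $R$-net in a connected $n$-vertex graph $G$.
\begin{enumerate}
\item[(a)] Some closed walk with at most $4R|Z|$ entries visits all of $Z$, and $G$ has diameter at most $4R|Z|$.
\item[(b)] If $r\geq2R$, then $\gamma_r\leq 4R|Z|/r+1$.
\item[(c)] If $|Z|\geq2$, then $|Z|\leq2n/R$, and $\gamma_r\geq R|Z|/(12r)$ for $1\leq r\leq R/8$.
\end{enumerate}
\end{lem}

\begin{proof}
Join two points of $Z$ when their distance is less than $2R$. This auxiliary graph is connected because $G$ is, and traversing a spanning tree of it gives (a). Taking every $r$th entry of the closed walk gives (b).

Suppose that $|Z|\geq2$. The balls of radius $\lceil R/2\rceil-1$ around $Z$ are disjoint and have at least $R/2$ vertices each, so $|Z|\leq2n/R$. From each point of $Z$ take a geodesic with $\lceil R/4\rceil$ vertices. These geodesics are more than $R/2$ apart. A ball of radius $r\leq R/8$ meets at most one of them, in at most $3r$ vertices, which proves (c).
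\end{proof}

Taking $Z=V$ in (b) shows that $\gamma_r\leq4n/r+1$ for $r\geq2$, and this is trivial for $r=1$.

\section{Pursuit with alarms}\label{upper}

The cops imagine a large population of tokens moving on $G$. The gambler removes a token every three turns, and the remaining tokens move so that no vertex runs out. Each cop follows a random token. To replace the removed tokens we use the odd-even downhill protocol, for which we quote the following result (see also \cite[Section 4]{R}).

\begin{lem}[\cite{D,PR1}]\label{oed}
Buffers $1,\ldots,h$ start empty, and buffer $h+1$ is a sink whose load is always $0$. In each round at most one packet is added to some buffer. Then, simultaneously, each buffer $j\leq h$ passes one packet to buffer $j+1$ if its load is greater than that of $j+1$, or if the two loads are equal and odd. Every load stays $O(\log(h+1))$.
\end{lem}

A \emph{supply line} is a walk in $G$ with $\ell$ positions, a store of tokens at each position, and a source of tokens at the last vertex. Consecutive positions may be at the same vertex. In each round at most one position receives a \emph{request} and must give up a token. The next lemma is a version for tokens of the tradeoff in \cite{PR2}.

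\begin{lem}\label{supply}
A supply line whose stores start with $O(\ell(1+\frac1s\log\ell))$ tokens in total can serve all requests so that:
\begin{enumerate}
\item[(a)] each token moves at most one position per round;
\item[(b)] the source receives no tokens, and at all times has given out at most as many tokens as there have been requests;
\item[(c)] the transfers at a position in round $t$ depend only on requests made in rounds $t'\leq t$ within $2s(t-t'+1)$ positions of it.
\end{enumerate}
\end{lem}

\begin{proof}
Let $b=\min(s,\ell)$. Repeat the last vertex until $b$ divides the number of positions, which at most doubles it, and divide the line into blocks of $b$ positions. Run Lemma \ref{oed} on the blocks, adding a packet to a block whenever it receives a request. Let $L_t(j)$ be the load of block $j$ after round $t$.

Suppose that $x$ is the $a$th position of block $j$. We make the net number of tokens moved from $x+1$ to $x$ in the first $t$ rounds equal to
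\begin{align*}
&(\text{packets passed into block $j$ so far})\\
&\quad+(\text{requests so far at its first $a$ positions})-\lfloor aL_t(j)/b\rfloor ,
\end{align*}
where the source follows the last position. For $a=b$ this is the number of packets passed out of block $j$, which gives (b). It also shows that $x$ holds at most $\lceil L_t(j)/b\rceil$ fewer tokens than it did initially.

The displayed quantity changes by at most $4$ per round, so a store gives out at most $9$ tokens per round. Hence an initial stock of $O(1+\frac1s\log\ell)$ tokens per store lets it make all of its transfers from the tokens that it holds at the start of the round. This gives (a).

The transfers in block $j$ in round $t$ depend only on requests made in rounds $t'\leq t$ in blocks $j'$ with $|j-j'|\leq t-t'+1$. Since $(t-t'+2)b\leq2s(t-t'+1)$, we get (c).
\end{proof}

One supply line through the whole graph could waste a logarithmic factor. We use many short lines, fed by a smaller number of longer ones.

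\begin{thm}\label{ub}
For every connected $n$-vertex graph $G$ and all $1\leq k\leq n$ and $s\geq1$, we have $T_{k,s}(G)=O((n+\Gamma/s)/k)$.
\end{thm}

\begin{proof}
Let $T=\lceil(n+\Gamma/s)/k\rceil$ and $\rho_i=16^{s2^i}$. Put $r_0=1$ and $r_i=\min(\lceil n/k\rceil,\rho_i)$ for $i\geq1$. Let $Z_i$ be an $r_i$-net, so that $Z_0=V$. Let $I$ be the least $i\geq1$ for which $r_i=\lceil n/k\rceil$ or $|Z_i|=1$. By Lemma \ref{net}(c), $|Z_I|\leq2k$.

For each $i<I$, cut the walk through $Z_i$ from Lemma \ref{net}(a) into arcs of $r_{i+1}$ entries, the last possibly shorter. Extend each arc by a shortest path to $Z_{i+1}$. These are the supply lines of level $i$. Each has at most $2r_{i+1}$ positions. Since each extension is also no longer than the diameter, together they have $O(r_i|Z_i|)$ positions.

Assign each $z\in Z_i$ to one position at $z$ on a line of level $i$. For a vertex $v$, let $z_0(v)=v$, and let $z_{i+1}(v)$ be the last vertex of the level $i$ line to which $z_i(v)$ is assigned. For $i<I$ we have $d(v,z_i(v))\leq2(r_1+\cdots+r_i)\leq4r_i$.

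Put a \emph{depot} of level $i$ at each point of $Z_i$. It starts with $4r_i+1$ tokens if $i<I$, and with $T$ tokens if $i=I$. It is the source of all lines of level $i-1$ that end at its vertex.

The tokens move for $T$ rounds of three turns each. If the gambler is at $v$ on the first turn of a round, we call $v$ the \emph{mark} of that round and remove a token from the level $0$ depot at $v$. For each $i<I$, this mark causes a request $4r_i$ rounds later at the level $i$ position assigned to $z_i(v)$. The requested token goes to the level $i$ depot at $z_i(v)$. All transfers take place on the third turn of a round. Tokens are numbered, and a fixed rule decides which ones a store or depot hands over.

Each line receives at most one request per round, so Lemma \ref{supply} applies. By part (b) of that lemma, a depot of level $i$ at $z$ has never given out more tokens than there have been marks $v$ with $z_i(v)=z$. If $i<I$, it is repaid for each such mark after $4r_i$ rounds. Thus no depot runs short, and $T$ distinct tokens are removed.

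We check that a cop can follow a token. By Lemma \ref{supply}(c) and the choice of delays, the numbers of tokens transferred at a vertex $u$ in round $t$ depend only on marks of rounds $t'\leq t$ within distance $2s(t-t'+1)$ of $u$. Tokens move at most one edge per round, so by induction on $t$ the same is true of the identities of these tokens. On the third turn of round $t$, a cop at $u$ has heard every such mark, because $s(3(t-t')+2)\geq2s(t-t'+1)$.

Next we count the tokens. Level $I$ has at most $2kT$. Level $i<I$ has $O(2^ir_i|Z_i|)$, which is $O(n)$ for $i=0$. For $1\leq i<I$, Lemma \ref{net}(c) gives
\[
\sum_{\rho_{i-1}/8<r\leq\rho_i/8}\gamma_r=\Omega(s2^ir_i|Z_i|).
\]
These ranges of $r$ are disjoint and lie below $\lceil n/k\rceil$. So the number of tokens is $O(n+\Gamma/s+kT)=O(kT)$.

As in \cite{G}, we now give each cop a sector. List the entries of a closed walk through all vertices, using at most $2n$ entries, and insert each token next to one occurrence of its initial vertex. Cut this list into $k$ consecutive sectors of at most $D=O(T)$ items. Each cop starts in her sector and chooses one of its tokens uniformly and independently, if it has any. The cops spend $D$ turns walking to their tokens and then follow them for $T$ rounds.

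If $T_j$ of the removed tokens belong to sector $j$, then the gambler escapes with probability at most $\prod_j(1-T_j/D)\leq e^{-T/D}$. In that case the cops return to their sectors and start again with a new population of tokens. Each attempt takes $O(T)$ turns and succeeds with probability $\Omega(1)$.
\end{proof}

\section{Hiding on a line}\label{line}

For the lower bound it suffices to consider one cop at a time and to fix her coins. We let play continue after meetings, and we extend her strategy arbitrarily so that it is defined for every set of alarms.

A \emph{plan} of length $\tau$ and value $\Lambda$ is a random sequence of $\tau$ vertices that every cop, from every starting vertex, meets with probability at most $\tau/\Lambda$. A plan can be started in the middle of a game with fresh coins, since the past can be conditioned on and treated as part of the cop's strategy. In particular, independent repetitions multiply the length of a plan and preserve its value.

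Let $\mathcal P$ be a partition of $V$ and let $w$ be a positive multiple of $s$. A positive weight function $\nu$ on $V$ is \emph{$(\mathcal P,w)$-safe} if every nonempty union $U$ of parts has a plan of length $w/s$ and value $\nu(U)$ that stays within distance $w$ of $U$. If all parts are single vertices, we say \emph{$w$-safe}. For example, the constant weight $1$ is $s$-safe, because the gambler can spend one turn at a uniform vertex of $U$.

The goal of this section is the following lemma. It shows that a row of shells of nearly equal weight is worth more than the sum of their weights.

\begin{lem}\label{gain}
There are positive absolute constants $\eta,c_0,C_0,K_0$ with the following property. Let $K\geq K_0$ be a power of $2$, let $K^6/2\leq N\leq K^6$, and let $\nu$ be $(\mathcal P,w)$-safe. Suppose that for some vertex $z$ and integer $h\geq0$ the shells
\[
A_x=\{v: h+(x-1)w\leq d(z,v)<h+xw\},\qquad 1\leq x\leq N,
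\]
are parts of $\mathcal P$. Suppose also that $\sum_x|\nu(A_x)-\mu|\leq\eta^2\mu N/10$ for some $\mu\geq w/2$. Put
\[
A=\bigcup_xA_x,\qquad \kappa=\min\Big(\eta,\frac{c_0w\log K}{s\mu}\Big).
\]
Then there is a plan of length $K^4w/s$ and value $(1-C_0/K)(1+\kappa/2)\nu(A)$ that stays within distance $w$ of $A$.
\end{lem}

We choose $\eta$ first, sufficiently small, and put $\varepsilon=\eta/200$. We choose $K_0$ last. The constants in terms written $O(\eta)$ do not depend on $\eta$.

We call the elements of $[N]=\{1,\ldots,N\}$ \emph{sites}, and we group the turns into \emph{steps} of $w/s$ turns. A \emph{region} is a sequence $B=(B_t)_{b\leq t\leq e}$ of intervals of $[N]$ in which, from each step to the next, each endpoint moves outward by at most $9$ sites, and by at least $1$ site unless it has reached the end of $[N]$. The region is \emph{born} at step $b$ and is \emph{alive} on steps $b,\ldots,e$.

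A region grows at least as fast as the alarms that are set off inside it. So a cop learns about a region only when it has already reached her, and then she cannot leave it. The difficulty is to choose a smaller region inside a given one without favoring any site at any later step. The next lemma does this by letting the smaller region end at a random time.

\begin{lem}\label{split}
Let $B=(B_t)_{b\leq t\leq e}$ be a region with $r=|B_b|\geq K_0$ and $e-b\leq\varepsilon r$. Let $\pi$ be positive weights on $[N]$ with $\sum_{x\in B_e}|\pi_x-\mu|\leq3\eta\mu r$. There is a random region $B'$ born at step $b$ with the following properties.
\begin{enumerate}
\item[(a)] It ends by step $e$, and it is alive at step $e$ with probability $1-O(\eta)$.
\item[(b)] For each $t\in[b,e]$ there is a fixed set $J_t$ of at least $r/4$ cuts in the middle third of $B_b$ such that, conditional on $B'$ being alive at step $t$, the interval $B'_t$ has this law: cut $B_t$ at a uniform element of $J_t$, and choose one of the two sides with probability proportional to its $\pi$-weight.
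\end{enumerate}
\end{lem}

\begin{proof}
Translate so that $B_b=\{1,\ldots,r\}$. Let $p_t^-(c)$ and $p_t^+(c)$ be the weights of $B_t\cap(-\infty,c]$ and $B_t\cap(c,\infty)$. For $r/3\leq c\leq2r/3$, all of these lie between $(1/3-O(\eta))\mu r$ and $(2/3+O(\eta))\mu r$. So any two of them have ratio at most $3$. Define
\begin{gather*}
J_t=\{c\in\mathbb Z: r/3+3(t-b)\leq c\leq2r/3-3(t-b)\},\\
y_t=\frac{1}{|J_b|\,\pi(B_b)}\cdot\frac{p_b^-(r/3)\,p_b^+(2r/3)}{p_t^-(r/3)\,p_t^+(2r/3)}.
\end{gather*}
For each $c\in J_t$ we will make $B'_t$ the left side of $c$ with probability $y_tp_t^-(c)$ and the right side of $c$ with probability $y_tp^+_t(c)$. These probabilities sum to $1$ at $t=b$ and to $y_e|J_e|\pi(B_e)=1-O(\eta)$ at $t=e$, so (a) and (b) will follow.

We describe the passage from $t$ to $t+1$ for a left side. Right sides are symmetric. Since $p_t^-(c)-p_t^-(r/3)$ is nonnegative and independent of $t$, the product $y_tp_t^-(c)$ is nonincreasing in $t$. We can therefore end $B'$ with a probability depending on $c$, so that each $c\in J_t$ retains probability exactly $q(c)=y_{t+1}p_{t+1}^-(c)$.

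Next lay out consecutive real segments of lengths $q(c)$, for $c\in J_t$ in increasing order. Choose a uniform point in the segment of the current cut, and move it to the right by the total length of the first three segments. If it lands in the segment of some $c'\in J_{t+1}$, then $c'$ is the new cut. Otherwise $B'$ ends. Each $c'\in J_{t+1}$ now has probability $q(c')$, as required. The lengths have ratios at most $3$, so the cut has moved right by at least $1$ and at most $9$. The other endpoint of $B'$ is an endpoint of $B$. Thus $B'$ is a region.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gain}]
Write $\nu_x=\nu(A_x)$. Call a site \emph{good} if every interval $J\subseteq[N]$ that contains it satisfies $\sum_{x\in J}|\nu_x-\mu|\leq\eta\mu|J|$. The other sites are covered by violating intervals, which we can choose to cover no site more than twice. So there are at most $\eta N/5$ of them. Each good site has $\nu_x\geq(1-\eta)\mu$, so the good sites carry at least $3/4$ of the weight. Let $\pi_x=(1+\kappa)\nu_x$ at good sites and $\pi_x=\nu_x$ elsewhere. Then
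\begin{equation}\label{mass}
M:=\pi([N])\geq(1+3\kappa/4)\nu(A).
\end{equation}

\medskip\noindent\emph{The plan.}
The gambler maintains a nested chain of living regions. The first is the \emph{root}, which equals $[N]$ on all steps $1,\ldots,K^4$. At the start of step $t$, let $B$ be the last living region of the chain. If $|B_t|\geq K$ and $B_t$ contains a good site, he gives $B$ a \emph{child}. To do so he applies Lemma \ref{split}, with fresh coins, to the next $\lceil\varepsilon|B_t|\rceil$ steps of $B$ starting with $t$, or to all of its remaining steps if there are fewer. The good site guarantees the hypothesis on $\pi$. The whole life of the child is drawn at its birth.

He repeats this until the last region does not qualify for a child. We call that region the \emph{leaf} and write $F_t$ for its current interval. During step $t$ he plays a fresh plan of value $\nu(F_t)$ for the union of the shells in $F_t$, which exists because $\nu$ is safe.

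Let $r(B)$ be the number of sites of $B$ at birth, and let $\ell(B)$ be the number of steps for which it is alive. By construction, for every region $B$, every child $B'$ of $B$ and every step $t$ in the life of $B$,
\begin{equation}\label{sizes}
\begin{gathered}
r(B)\geq K/3,\qquad \ell(B)\leq4\varepsilon r(B),\qquad r(B)/3\leq r(B')\leq0.7\,r(B),\\
\nu(B_t),\ \pi(B_t)=(1+O(\eta))\mu\, r(B).
\end{gathered}
\end{equation}

\medskip\noindent\emph{What the cop can learn.}
If the cop begins step $t$ at $v$, let $X_t$ be the site closest to $\lfloor(d(z,v)-h)/w\rfloor+1$. Then $|X_{t+1}-X_t|\leq1$, so $\dist(X_t,B_t)$ never increases during the life of a region $B$. For an integer $\rho\geq1$ put
\[
W_t^\rho(B)=\frac{\one[\dist(X_t,B_t)\leq\rho]}{\pi(B_t)}.
\]

Compare the cop with a ghost who uses the same strategy but hears no alarms from step $b$ onward. The ghost's whole path is determined before step $b$. We claim that if $B$ is alive on steps $b,\ldots,t$, then $W_t^\rho(B)$ is the same for the cop and the ghost.

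Indeed, suppose that they begin step $t$ at different vertices. Then they were together when the cop first heard an alarm from some step $t_0\in[b,t-1]$. Neither can outrun that alarm, so both begin step $t$ within distance $w(t-t_0)$ of its origin. The origin is within distance $w$ of a shell in $B_{t_0}$. Hence both of their sites are within $t-t_0+1$ of $B_{t_0}$, and so within $1$ of $B_t$. This proves the claim.

Now let $\mathcal H$ be the history just before a child $B'$ of $B$ is drawn. Given $\mathcal H$, the site at step $t$ of the corresponding ghost is fixed. If it is farther than $\rho$ from $B_t$, it is farther than $\rho$ from both sides of every cut. Otherwise it is within $\rho$ of at least one side of every cut, and within $\rho$ of both sides for at most $2\rho$ cuts. So Lemma \ref{split}(b) gives
\begin{equation}\label{flat}
\E\big[\one[B'\text{ alive at }t]\,W_t^\rho(B')\mid\mathcal H\big]
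=\alpha\Pr(B'\text{ alive at }t\mid\mathcal H)\,W_t^\rho(B)
\end{equation}
for some $\alpha$ with $1\leq\alpha\leq1+8\rho/r(B)$.

Let $B^0,B^1,\ldots$ be the chain at step $t$, and let $\mathcal G_i$ be the history up to and including the drawing of $B^i$. This history determines $W_t^\rho(B^i)$, by the claim, and also whether $B^i$ is the leaf at step $t$. If it is not the leaf, exactly one of its children is alive at step $t$. Summing \eqref{flat} over its successive children gives
\begin{equation}\label{mart}
W_t^\rho(B^i)\leq\E[W_t^\rho(B^{i+1})\mid\mathcal G_i]\leq\big(1+8\rho/r(B^i)\big)W_t^\rho(B^i).
\end{equation}
The root has $W_t^\rho=1/M$, and the numbers $r(B^i)$ decrease geometrically. Write $W_t$ for the value of $W_t^2$ at the leaf. Iterating \eqref{mart}, we obtain
\begin{equation}\label{leaf}
\E W_t\leq\frac{1+O(1/K)}{M},\qquad \E[W_t\mid\mathcal G_i]\leq2W_t^2(B^i).
\end{equation}
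For each $j$, at most two regions of the chain have $2^j\leq r(B^i)<2^{j+1}$. Stopping at each of them in the same way gives
\begin{equation}\label{wide}
\E\sum_{i:\ 2^j\leq r(B^i)<2^{j+1}}W_t^{2^{j+1}}(B^i)=O(1/M).
\end{equation}

\medskip\noindent\emph{Regions that are about to end.}
Fix a power $R$ of $2$ with $K\leq R<K^2$. An \emph{$R$-region} is a region $B$ with $r(B)<R$ whose parent has size at least $R$ at birth. We show that the cop cannot spend much of her time in $R$-regions that are about to end.

For a region $B$ born at step $b$, let
\[
u(B)=\frac{\one[\dist(X_b,B_b)\leq\eta r(B)]}{\pi(B_b)},
\qquad\text{and put}\qquad
S=\E\sum_{B:\ r(B)\geq R/3}u(B)\sqrt{r(B)}.
\]
During the life of $B$, the distance $\dist(X_t,B_t)$ falls by at most $10\ell(B)\leq0.2\,\eta r(B)$. This has two consequences. First, $W_t^2(B)\leq u(B)$ throughout that life. Second, if a child $B'$ has $u(B')>0$, then $u(B)>0$. Counting cuts as in \eqref{flat}, we deduce that $\E[u(B')\mid\mathcal H]\leq(1+O(\eta))u(B)$.

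Each child survives its allotted time with conditional probability $1-O(\eta)$, and at most $1+\ell(B)/(\varepsilon r(B))$ children of $B$ can do so. Given the history up to the drawing of $B$, its expected number of children is therefore at most $1+O(\eta)$ times this bound. With \eqref{sizes} we get
\begin{equation}\label{rec}
S\leq\frac{\sqrt N}{M}+(1+O(\eta))\sqrt{0.7}\,\Big(S+\frac1\varepsilon\,\E\sum_{B:\ r(B)\geq R/3}\frac{u(B)\ell(B)}{\sqrt{r(B)}}\Big).
\end{equation}

If $2^j\leq r(B)<2^{j+1}$, then $u(B)\ell(B)\leq2\sum_tW_t^{2^{j+1}}(B)$, where $t$ runs over the life of $B$. By \eqref{wide}, the last expectation in \eqref{rec} is $O(K^4/(M\sqrt R))$. Also $\sqrt N\leq K^4/\sqrt R$, and the coefficient of $S$ on the right is below $0.9$. Since $S$ is finite, $S=O(K^4/(\varepsilon M\sqrt R))$. Every $R$-region has $r(B)\geq R/3$, so
\[
\E\sum_{R\text{-regions }B}u(B)=O\Big(\frac{K^4}{\varepsilon MR}\Big).
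\]

Let $\theta$ be a small constant power of $1/2$. Call step $t$ \emph{$R$-late} if its chain contains an $R$-region that is not alive at step $t+\theta R$. Each $R$-region accounts for at most $\theta R$ such steps, and these are known once it is drawn. By the second part of \eqref{leaf},
\[
\sum_t\E\big[W_t\one[t\text{ is $R$-late}]\big]\leq2\theta R\;\E\sum_{R\text{-regions }B}u(B)\leq\frac{K^4}{10M}
\]
if $\theta$ is small enough. There are $\log K$ choices of $R$. Let $\beta_t$ be the fraction of them for which step $t$ is $R$-late. Averaging over $R$ gives
\begin{equation}\label{late}
\sum_t\E[W_t\beta_t]\leq\frac{K^4}{10M}.
\end{equation}

\medskip\noindent\emph{Repeated meetings.}
The cop can meet the gambler during step $t$ only if $\dist(X_t,F_t)\leq2$. Given the history up to the choice of the leaf, a meeting on this step therefore has probability at most
\begin{equation}\label{hit}
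\frac ws\cdot\frac{\one[\dist(X_t,F_t)\leq2]}{\nu(F_t)}=\frac ws\,W_t\,\frac{\pi(F_t)}{\nu(F_t)}.
\end{equation}
This is at most $1$ by \eqref{sizes}. Using extra coins that the cop does not see, enlarge the event of a meeting to an event with conditional probability exactly \eqref{hit}, and call it a \emph{hit}.

Let $Y_t$ be the indicator of a hit on step $t$, and let $Y=\sum_tY_t$. Let $H_t$ be the expected number of hits after step $t$, given the history through step $t$. The expected number of hits after the first is $\E(Y-1)_+$. Bounding $\min(H_t,1)$ by $H_t$ at the first hit and by $1$ at the others gives $\sum_t\E[Y_t\min(H_t,1)]\leq2\E(Y-1)_+$. Hence
\begin{equation}\label{first}
\Pr(Y\geq1)=\E Y-\E(Y-1)_+\leq\sum_t\E\big[Y_t\big(1-\tfrac12\min(H_t,1)\big)\big].
\end{equation}

Suppose that $Y_t=1$ and that $F_t$ contains a good site. Then $|F_t|<K$, so the chain contains an $R$-region for every $R$. Take an $R$ for which step $t$ is not $R$-late, and let $t+\theta R/2<t'\leq t+\theta R$. Let $B$ be the last region in the chain of step $t$ that is still alive at step $t'$. Then $r(B)<R$ and $\dist(X_{t'},B_{t'})\leq2$, so $W^2_{t'}(B)\geq1/(2\mu R)$.

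All regions after $B$ in the chain of step $t'$ are born after step $t$. We can thus apply \eqref{flat}, with $\alpha\geq1$, conditionally on the history through step $t$. It shows that the conditional expectation of $W_{t'}$ is at least $1/(2\mu R)$. So a hit on step $t'$ has conditional probability at least $w/(2s\mu R)$. The ranges of $t'$ for different $R$ are disjoint. With $c_0=\theta/8$, this gives
\[
H_t\geq(1-\beta_t)\frac{\theta w\log K}{4s\mu}\geq2(1-\beta_t)\kappa .
\]

When $F_t$ contains a good site, we have $\pi(F_t)/\nu(F_t)\leq1+\kappa$ and $(1+\kappa)(1-(1-\beta_t)\kappa)\leq1+\kappa\beta_t$. When it does not, $\pi(F_t)=\nu(F_t)$. Substituting \eqref{hit} in \eqref{first} and using \eqref{leaf} and \eqref{late}, we obtain
\[
\Pr(Y\geq1)\leq\frac ws\sum_t\E[W_t(1+\kappa\beta_t)]\leq\frac{K^4w}{s}\cdot\frac{1+O(1/K)+\kappa/10}{M}.
\]
The lemma now follows from \eqref{mass}, since $(1+\kappa/10)(1+\kappa/2)\leq1+3\kappa/4$.
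\end{proof}

\section{Hiding on a connected graph}\label{lower}

We apply Lemma \ref{gain} around every point of a net, at $Q$ consecutive scales. The shells need not have nearly equal weights, but a ball in which they often fail to must already be very heavy.

\begin{lem}\label{phase}
There are positive absolute constants $c_1,C_1$ with the following property. Let $K$ be a sufficiently large power of $2$ and let $Q\geq1$ be an integer. Suppose that $\lambda m$ is $w$-safe, where $m(v)\geq1$ for all $v$, and where the number $\lambda\leq1$ satisfies $\lambda':=\lambda(1-C_1/K)^Q\geq1/2$. Let $R=K^{6Q}w$, and let $Z$ be a $2R$-net with $|Z|\geq2$. Then there are weights $m'\geq m$ such that $\lambda'm'$ is $3R$-safe and
\[
\frac{R|Z|\,Q\log K}{s}=O\Big(m'(V)-m(V)+e^{-c_1Q}(Q\log K)\,m'(V)\Big).
\]
\end{lem}

\begin{proof}
The balls $\{v:d(z,v)<R\}$ for $z\in Z$ are disjoint, and each contains a vertex at every distance less than $R$ from its center. For $0\leq q\leq Q$ let $w_q=K^{6q}w$. Let $\mathcal P_q$ divide each ball into shells $\{v:jw_q\leq d(z,v)<(j+1)w_q\}$ and divide the rest of $V$ into single vertices. Put $C_1=C_0+1$ and $\lambda_q=\lambda(1-C_1/K)^q$. We construct $m=m_0\leq\cdots\leq m_Q$ so that $\lambda_qm_q$ is $(\mathcal P_q,w_q)$-safe.

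Given $m_q$, let $\nu=\lambda_qm_q$. A shell $A$ of $\mathcal P_{q+1}$ consists of $K^6$ shells $A_x$ of $\mathcal P_q$. Their mean weight $\mu=\nu(A)/K^6$ is at least $w_q/2$. Call $A$ \emph{balanced} if
\[
\sum_x|\nu(A_x)-\mu|\leq\eta^2\nu(A)/20,
\]
and in that case let $\kappa_A=\min(\eta,c_0w_q\log K/(s\mu))$. Obtain $m_{q+1}$ by multiplying $m_q$ by $1+\kappa_A/2$ on the middle $K^6/2$ subshells of each balanced $A$.

To prove safety, let $U$ be a nonempty union of parts of $\mathcal P_{q+1}$. For $1\leq j\leq K$, the \emph{$j$-core} of a balanced shell is what remains after deleting $3jK^4$ subshells from each end. It contains the middle half. The \emph{$j$-margin} consists of the $3K^4$ subshells next to the core on each side. The \emph{$j$-pieces} are the $j$-cores contained in $U$, together with the set of vertices of $U$ that lie in no $j$-core or $j$-margin, if it is nonempty.

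Each piece has a plan of length $\tau=K^4w_q/s$ that stays within distance $w_q$ of it. For a core this comes from Lemma \ref{gain}, with the above $\mu$. For the remaining piece it comes from the safety of $\nu$. Let $\Lambda$ be the sum of the values of these plans over all $j$ and all $j$-pieces. Each vertex lies in a $j$-margin for at most one $j$, so
\[
\Lambda\geq(K-1)(1-C_0/K)\lambda_qm_{q+1}(U)\geq K\lambda_{q+1}m_{q+1}(U).
\]

The gambler chooses one of these plans with probability proportional to its value. Distinct $j$-pieces are more than $3K^4w_q$ apart, and a cop can meet the plan of a piece only if she starts within $(K^4+1)w_q$ of it. For each $j$ her starting vertex allows this for at most one piece. She therefore meets the gambler with probability at most $K\tau/\Lambda$. Repeating this plan $K^2$ times proves that $\lambda_{q+1}m_{q+1}$ is $(\mathcal P_{q+1},w_{q+1})$-safe.

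Let $m'=m_Q$. Given any nonempty set $U$, add to it all the balls that it meets. The result is a union of parts of $\mathcal P_Q$ and lies within distance $2R$ of $U$. Playing its plan three times shows that $\lambda'm'$ is $3R$-safe.

It remains to estimate $m'$. Fix one of the balls, and call it $D$. Let $\Psi_q$ be the average of $\ln(m_q(A)/w_q)$ over the shells $A$ of $\mathcal P_q$ in $D$. Then $\Psi_0\geq0$ and $\Psi_Q=\ln(m'(D)/R)$. The difference $\Psi_{q+1}-\Psi_q$ is the average, over the shells $A$ of $\mathcal P_{q+1}$ in $D$, of
\[
\ln\frac{m_{q+1}(A)}{m_q(A)}+\frac1{K^6}\sum_x\ln\frac{\mu}{\nu(A_x)}.
\]
Both terms are nonnegative, since the second is a relative entropy. If $A$ is not balanced, the second term is $\Omega(1)$ by Pinsker's inequality. If $A$ is balanced, its middle half carries at least a third of its weight, so $m_{q+1}(A)\geq(1+\kappa_A/6)m_q(A)$. In particular, the first term is $\Omega(1)$ if $\kappa_A=\eta$.

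Call $A$ \emph{productive} if it is balanced and $\kappa_A<\eta$. Since $m_q(A)\geq K^6\mu$, a productive shell satisfies
\[
m_{q+1}(A)-m_q(A)\geq\frac{c_0w_{q+1}\log K}{6s}.
\]
Let $f_q$ be the fraction of the $R/w_{q+1}$ shells of $\mathcal P_{q+1}$ in $D$ that are productive. If $\sum_qf_q\geq Q/2$, then $m'(D)-m(D)=\Omega(RQ\log K/s)$. Otherwise $\Psi_Q\geq c_1Q$, which means that $R\leq e^{-c_1Q}m'(D)$. Summing over the balls proves the lemma.
\end{proof}

The next theorem completes the proof of Theorem \ref{main}.

\begin{thm}\label{lb}
For every connected $n$-vertex graph $G$ and all $1\leq k\leq n$ and $s\geq1$, we have $T_{k,s}(G)=\Omega((n+\Gamma/s)/k)$.
\end{thm}

\begin{proof}
Choose an absolute constant $i_0$ such that $2^{i_0}$ is large enough for Lemma \ref{phase} and $\prod_{i\geq i_0}(1-C_12^{-i})^i\geq1/2$. Put $R_{i_0}=2^{6i_0^2}s$ and $R_i=3\cdot2^{6i^2}R_{i-1}$ for $i>i_0$. Let $Z_i$ be a $2R_i$-net. Let $I\geq i_0$ be the first index for which $R_I>n/(24k)$ or $|Z_I|=1$.

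Start with the constant weight $1$, which is $s$-safe. For $i=i_0,\ldots,I-1$, apply Lemma \ref{phase} with $K=2^i$ and $Q=i$. Let $m$ be the final weights. The increments of the total weight telescope and $\sum_ii^2e^{-c_1i}$ converges, so
\[
\frac1s\sum_{i_0\leq i<I}i^2R_i|Z_i|=O(m(V)).
\]

We compare this sum with $\Gamma$. Since $\gamma_r\leq4n/r+1$, the terms of $\Gamma$ with $r<4R_{i_0}$ contribute $O(n\log(2s))=O(ns)$. The terms with $r\geq4R_I$ contribute $O(n)$, because they either all have $r>n/(6k)$ or all equal $1$. For $i_0\leq i<I$, Lemma \ref{net}(b) gives
\[
\sum_{4R_i\leq r<4R_{i+1}}(\gamma_r-1)=O(i^2R_i|Z_i|).
\]
As $m(V)\geq n$, we conclude that $n+\Gamma/s=O(m(V))$.

If $I=i_0$, then $m(V)=n$, and a gambler who chooses independent uniform vertices has expected capture time at least $n/k$. Otherwise $V$ has a plan of value $\Lambda\geq m(V)/2$ and length $\tau=3R_{I-1}/s\leq\Lambda/(4k)$. The gambler repeats this plan forever. By a union bound over the cops and the repetitions, he survives the first $\lfloor\Lambda/(2k\tau)\rfloor$ repetitions with probability at least $1/2$. These last at least $\Lambda/(4k)$ turns, so the expected capture time is at least $m(V)/(16k)$.
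\end{proof}

\section{Worst case and no alarms}\label{last}

Theorem \ref{main} turns the capture time into a covering problem. For example, the $a\times b$ grid with $a\leq b$ has $\gamma_r=\Theta(n/r^2)$ for $r\leq a$ and $\gamma_r=\Theta(1+b/r)$ for $r\geq a$. One cop therefore needs time $\Theta(n+\frac bs\log\frac ba)$ on this grid. The worst graphs, up to a constant factor, are paths.

\begin{cor}\label{worst}
For $1\leq k\leq n$ and $s\geq1$, the maximum of $T_{k,s}(G)$ over connected $n$-vertex graphs is $\Theta\big(\frac nk(1+\frac1s\log\frac nk)\big)$. Paths and cycles attain this order.
\end{cor}

\begin{proof}
Every connected graph has $\gamma_r\leq4n/r+1$, while paths and cycles have $\gamma_r\geq n/(2r+1)$. Apply Theorem \ref{main}.
\end{proof}

So the cops match the $O(n/k)$ bound for the known changing gambler on all connected graphs exactly when $s=\Omega(\log(n/k))$. At the other extreme, the next corollary shows that alarms of bounded speed leave the order of the worst case unchanged. It also gives the order of magnitude in the fourth question of \cite{G}. The case $k=1$ is due to Adler et al.\ \cite{A}.

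\begin{cor}\label{blind}
For $1\leq k\leq n$, the maximum over connected $n$-vertex graphs of the optimal expected capture time of the unknown changing gambler, against $k$ cops with no alarms, is $\Theta(\frac nk\log\frac{2n}{k})$.
\end{cor}

\begin{proof}
Cops may ignore alarms, so the lower bound follows from Corollary \ref{worst} with $s=1$. For the upper bound, let $h=\lceil3n/k\rceil$ and pad a closed walk through all vertices to length $kh$ by repeating a vertex. As in \cite{GQST}, the cops stand $h$ positions apart and move in unison. Assign each vertex one of its positions on the walk, reduced modulo $h$. The cops then act as a single hunter on the cycle of length $h$, who catches any rabbit in expected time $O(h\log h)$ by \cite{A}.
\end{proof}

Our results give only orders of magnitude, and for an individual graph without alarms they give only a lower bound. This suggests some further questions.

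\begin{enumerate}

\item For fixed $s$, does $T_{1,s}(C_n)/(n\log n)$ converge, and how does the limit depend on $s$?

\item On which graphs do alarms of speed $1$ reduce the expected capture time by more than a constant factor?

\item Does the upper bound of Theorem \ref{main} with $s=1$ still hold for cops who can only read the logs of the vertices that they visit?

\end{enumerate}

\end{document}
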